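\documentclass[reprint,aps,prx,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,dsfont}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Optimal energy resolution of single-qubit measurements\\
for translation-invariant spin Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Single-qubit measurements estimate the mean energy of a many-body state
efficiently. We determine how well they resolve its full energy
distribution. For a few-body Hamiltonian on $n$ qubits with bounded
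interaction strength per qubit, $N$ standard Pauli snapshots give expected
Wasserstein error $O(\sqrt{n/\log N})$ for $n^4\le N\le e^n$, with no
assumption on the state. For translation-invariant finite-range
Hamiltonians and $\log n\ll\log N\ll n$, we prove that the optimal
worst-case error is $(\frac{\pi}{2}\sqrt w+o(1))\sqrt{n/\log N}$. Here $w$
is the smallest worst-case variance per qubit that an unbiased single-shot
estimator adds to the physical energy variance. The law holds, each with
its own $w$, for random Pauli measurements with arbitrary postprocessing
and for adaptive single-qubit measurements without quantum memory between
rounds. It is the same for an i.i.d.\ source and for the time-averaged
state of a history-dependent source. In both measurement models $w>0$ for
the transverse-field Ising chain and the Heisenberg model, so their
resolution improves only logarithmically with the number of rounds.
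\end{abstract}
\maketitle

\section{Introduction}

Classical shadows turn randomized single-qubit measurements into estimates
of many observables~\cite{hkp}. Energy estimation is one of their main
uses, and much effort has gone into lowering its variance through better
measurement settings and dual frames~\cite{hadfield,innocenti,fischer,caprotti}.
Zambrano recently extended the shadow guarantees to sources that depend on
the experimental history~\cite{zambrano}. His many-body application rests
on the observation that the single-shot estimator $X$ of a local
Hamiltonian $H$ on $n$ qubits obeys
\begin{align}
 \Var_\rho(X)\le\Var_\rho(H)+O(n)
 \label{eq:seed}
\end{align}
in every state, although both variances can be of order $n^2$.

Equation~\eqref{eq:seed} suggests that a snapshot is a blurred
\emph{measurement} of the energy. If so, shadow data should contain the
whole energy distribution. This distribution determines, for example, the
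weight of a state below a given energy. It is usually reached through the
amplitudes $\tr(\rho e^{itH})$, whose measurement involves coherent time
evolution~\cite{lu,lintong}.

We therefore ask two questions. \emph{How finely can single-qubit
measurements resolve the energy distribution of an unknown state? How much
is gained by better reconstructions, by adaptive settings, or by a promise
that the source is i.i.d.?}

For translation-invariant finite-range Hamiltonians we answer both, including
the leading constant. When $\log n\ll\log N\ll n$, the optimal worst-case
Wasserstein error after $N$ rounds is
\begin{align}
 R(N)=\Big(\frac{\pi}{2}\sqrt w+o(1)\Big)\sqrt{\frac{n}{\log N}} ,
 \label{eq:law}
\end{align}
where $wn$ is the smallest possible value of the $O(n)$ term in
Eq.~\eqref{eq:seed}, to leading order. Likewise, for $n^{-1/2}\ll t\ll1$,
estimating $\tr(\rho e^{itH})$ to accuracy $1/2$ takes
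$\exp[(w+o(1))nt^2]$ rounds. Both laws hold for random Pauli measurements
and, with a possibly smaller $w$, for all adaptive single-qubit
measurements that keep no quantum memory between rounds.

The lower bounds use i.i.d.\ sources and allow biased, nonlinear estimators.
The upper bounds allow history-dependent sources and repeat the same
measurement in every round. Thus the variance that shadow protocols are
designed to reduce has a second meaning. For the mean energy it is a
prefactor in the measurement budget. For the distribution it is the
exponent.

An upper bound of the order in Eq.~\eqref{eq:law} needs no lattice. It holds
for standard snapshots of any few-body Hamiltonian with bounded interaction
strength per qubit, for $n^4\le N\le e^n$. For these Hamiltonians we also
show that one snapshot samples the energy distribution up to an error of
order $\sqrt n$.

Several earlier results are close to ours. Shadows have been used to measure
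the counting statistics of subsystem magnetizations~\cite{joshi} and,
together with time evolution, to find spectral gaps~\cite{chan}.
Reference~\cite{safranek} bounds energy probabilities from exactly known
statistics of other observables. Energy distributions are nearly Gaussian
when correlations decay~\cite{cramer}, which we do not assume. Data hiding
shows that local measurements can miss particular global properties almost
entirely~\cite{hiding}. Chen, Gong and Zhou characterize single-copy shadow
tomography by an inverse Fisher information, at accuracies below a threshold
that is exponentially small in $n$~\cite{cgz}. We use a similar duality,
but only on blocks of fixed size, and obtain a lower bound at constant
accuracy.

The classical counterpart of our problem is deconvolution. The rate
$1/\sqrt{\log N}$ is known for Gaussian noise~\cite{carroll,dedecker} and for
binomial mixtures~\cite{vinayak}. The factor $\pi/2$ comes from the best
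band-limited approximation of a step~\cite{vaaler}. Our main analytic tool
is the cluster expansion~\cite{kp}, which Wild and Alhambra applied to
amplitudes of product states~\cite{wild}. In the quantum problem there is no
given noise channel to invert: the terms of $H$ do not commute, the state is
arbitrary, and the experimenter may choose the measurement. Our contribution
is to show that a Gaussian deconvolution law holds nevertheless, and to
identify its variance.

Section~\ref{sec:model} defines the setting. Section~\ref{sec:shadows} treats
shadows of general local Hamiltonians, and Sec.~\ref{sec:optimal} states the
optimal law. Section~\ref{sec:models} bounds $w$ for spin models, and
Sec.~\ref{sec:discussion} discusses the scope of the results. All proofs are
in the appendices.

\section{Measurements, sources and energy distributions}
\label{sec:model}

\subsection{Snapshots and measurement noise}

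Consider $n$ finite-dimensional sites. A Hamiltonian $H=\sum_Sh_S$ is
\emph{$(k,J)$-local} if each Hermitian term $h_S$ acts on a nonempty set $S$
of at most $k$ sites, and $\sum_{S\ni i}\norm{h_S}\le J$ for every site $i$.
In particular $\norm H\le Jn$.

A \emph{product shadow scheme} assigns to each site a finite POVM
$\{E_{x_i}\}$ and Hermitian snapshots $\hat\rho_{x_i}$ of unit trace and
trace norm at most $b$. Their tensor products $E_x$ and $\hat\rho_x$ must
satisfy
\begin{align}
 \sum_x\tr(\hat\rho_xO)\,E_x=O
 \label{eq:dual}
\end{align}
for every operator $O$. Standard Pauli shadows have
$\hat\rho_{x_i}=3|x_i\rangle\langle x_i|-\id$ and $b=3$. The squared shadow
norm $\norm O_{\rm S}^2=\norm{\sum_x|\tr(\hat\rho_xO)|^2E_x}$ is the largest
second moment of $\tr(\hat\rho_xO)$ over all states.

More generally, take any POVM and real values $X_x$ with
$\sum_xX_xE_x=H$. The \emph{noise operator} of this unbiased estimator
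is~\cite{busch}
\begin{align}
 \Gamma&=\sum_xX_x^2E_x-H^2\notag\\
 &=\sum_x(X_x-H)E_x(X_x-H)\ge0 .
 \label{eq:noise}
\end{align}
It satisfies $\tr(\rho\Gamma)=\Var_\rho(X)-\Var_\rho(H)$, so $\norm\Gamma$ is
the worst-case excess variance in Eq.~\eqref{eq:seed}.

\subsection{History dependence and the target}

We use the source model of Ref.~\cite{zambrano}. The state $\rho_j$ in round
$j$ is an arbitrary function of the past, including hidden variables. Given
the past, outcome $x$ has probability $\tr(\rho_jE_x)$. We write
$\bar\rho_N=N^{-1}\sum_{j=1}^N\rho_j$. An i.i.d.\ source has
$\rho_j=\rho$ for all $j$.

Let $\mu_\rho$ be the distribution of a projective measurement of $H$ in the
state $\rho$. Our target is $\mu_{\bar\rho_N}$. We measure errors in the
Wasserstein distances $\W_p(\mu,\mu')=\inf(\E|Y-Y'|^p)^{1/p}$, where the
infimum is over couplings of $Y\sim\mu$ and $Y'\sim\mu'$. They have units of
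energy. The distance $\W_1$ equals the $L^1$ distance between distribution
functions. It also equals the largest difference between the means of a
$1$-Lipschitz function.

\section{Energy distributions from classical shadows}
\label{sec:shadows}

To estimate the distribution function, we replace the step function
$\Theta$ by a function containing only frequencies up to $T$,
\begin{align}
 g_T(y)=\frac12+\frac1{2T}\int_0^T\cot\frac{\pi t}{2T}\,\sin(ty)\,dt .
 \label{eq:g}
\end{align}
From the outcomes $x^{(1)},\dots,x^{(N)}$ we form
\begin{align}
 \tilde F(y)=\frac1N\sum_{j=1}^N\tr[\hat\rho_{x^{(j)}}\,g_T(y-H)]
 \label{eq:estimator}
\end{align}
on $I=[-Jn,Jn]$. We clip $\tilde F$ to $[0,1]$ and take its increasing
rearrangement on $I$. The result is the distribution function of a
probability measure $\hat\mu$ on $I$.

\begin{theorem}
\label{thm:shadows}
Let $H$ be $(k,J)$-local on $n$ sites. For a product shadow scheme, let
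$X=\tr(\hat\rho_xH)$ have noise operator $\Gamma$. There are $c,C>0$,
depending only on $k,J,b$, such that $\norm\Gamma\le Cn$ and the following
hold.

(a) For every state $\rho$ and every $p\ge1$,
\begin{align}
 \W_p(\text{law of }X,\ \mu_\rho)\le C\sqrt{pn}.
\end{align}

(b) For $|t|\le c$,
\begin{align}
 \big|\log\norm{e^{itH}}_{\rm S}^2-t^2\norm\Gamma\big|\le Cnt^4 .
\end{align}

(c) For $0<T\le c$ and every history-dependent source,
\begin{align}
 \E\,\W_1(\hat\mu,\mu_{\bar\rho_N})\le\frac{\pi}{2T}
 +\frac{Cn\log(2n)}{\sqrt N}\,e^{T^2\norm\Gamma/2+CnT^4}.
 \label{eq:upper}
\end{align}
\end{theorem}

The proof is in App.~\ref{app:shadows}. By part (a), the raw single-shot
estimates already follow the energy distribution at resolution $\sqrt n$.
Part (c) describes how to go below that scale. For $n^4\le N\le e^n$, take
$T^2$ to be a small constant times $(\log N)/n$. The second term in
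Eq.~\eqref{eq:upper} is then bounded, and the error is
$O(\sqrt{n/\log N})$. With standard Pauli shadows, the Hamiltonian enters
only in postprocessing.

\section{The optimal resolution}
\label{sec:optimal}

\subsection{Two measurement models}

We now place qubits on $\mathbb Z^D$. An \emph{interaction} assigns a real
coefficient $\alpha_P$ to each nonidentity Pauli string $P$. We assume that
it is nonzero and translation invariant. We also assume finite range:
$\alpha_P=0$ unless $\supp P$ fits in a cube of side $r$. For a finite set
$B$, let
\begin{align}
 H_B=\sum_{\supp P\subseteq B}\alpha_PP .
\end{align}
The system is the cube $\Lambda_L$ of side $L$, with $n=L^D$ and
$H=H_{\Lambda_L}$. We consider two models.

In model $\mathsf S$, each qubit is measured in an independent, uniformly
random Pauli basis. The postprocessing is arbitrary, so all dual frames are
allowed, including nonlocal and learned ones.

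In model $\mathsf L$, a round is any finite sequence of single-qubit
instruments with finitely many outcomes. Each choice may depend on
classical randomness and on all earlier outcomes, and a qubit may be
revisited. This includes biased, grouped, derandomized and weak
single-qubit measurements. No quantum system is kept between rounds.

In both models every effect is a product over qubits. For a given model,
define
\begin{align}
 v(H)=\inf\norm\Gamma=\inf\,\sup_\rho\,[\Var_\rho(X)-\Var_\rho(H)],
\end{align}
where the infimum is over allowed one-round measurements and unbiased
estimators of $H$.

\subsection{The resolution law}

Let $R(N)$ be the infimum, over all $N$-round protocols in the model, of the
worst-case value of $\E\,\W_1(\hat\mu,\mu_{\bar\rho_N})$. Let $N(t)$ be the
least $N\ge1$ for which some protocol estimates $\tr(\bar\rho_Ne^{itH})$
within $1/2$, with probability at least $2/3$, for every source.

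\begin{theorem}
\label{thm:main}
Fix a translation-invariant finite-range interaction and one of the models
$\mathsf S,\mathsf L$. Then the limit $w=\lim_{L\to\infty}v(H)/n$ exists.
The following hold as $L\to\infty$, whether the worst case is taken over
i.i.d.\ sources or over history-dependent sources.

(a) If $\log n=o(\log N)$ and $\log N=o(n)$, then
\begin{align}
 R(N)=\Big(\frac\pi2\sqrt w+o(1)\Big)\sqrt{\frac n{\log N}} .
\end{align}

(b) If $t\to0$ and $nt^2\to\infty$, then
\begin{align}
 \log N(t)=(w+o(1))\,nt^2 .
\end{align}
\end{theorem}

The proof is in App.~\ref{app:main}. For the upper bounds, we build a product
shadow scheme on cubes of fixed size with $\norm\Gamma\le(w+\epsilon)n$, and
apply Theorem~\ref{thm:shadows}. In particular, block-local protocols come
arbitrarily close to the best worst-case excess variance per qubit.

For the lower bounds, we construct two states whose energies lie near
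interlaced lattices of spacing $2\pi/T$. Their energy distributions are
about $\pi/T$ apart. Yet every allowed measurement gives them outcome
distributions with $\chi^2$ divergence at most $e^{-(w-\epsilon)nT^2}$. Both
states are obtained by filtering a mixture of block-product states in
energy. The mixture spreads along a direction supplied by the convex dual of
$v$, and shifting the mixture parameter into the complex plane produces the
exponent.

\section{Consequences for spin models}
\label{sec:models}

We write $w_{\mathsf S}\ge w_{\mathsf L}$ for the constants of the two models.
A primed sum runs over one representative of each translation class.

\begin{theorem}
\label{thm:models}
For a translation-invariant finite-range interaction:

(a) $w_{\mathsf S}\ge\sum'_P(3^{|\supp P|}-1)\alpha_P^2>0$.

(b) Suppose that all terms act on at most two qubits. Let $J_{ij}$ be the
$3\times3$ matrix of Pauli couplings between $i$ and $j$, with least singular
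value $s(J_{ij})$. Then $w_{\mathsf L}\ge\sum'_{\{i,j\}}s(J_{ij})^2$.

(c) For the chain $H=-\sum_i\sigma^z_i\sigma^z_{i+1}-\sum_i\sigma^x_i$, we
have $10\le w_{\mathsf S}\le14$ and $w_{\mathsf L}>0$.
\end{theorem}

The proof is in App.~\ref{app:models}. For the nearest-neighbor Heisenberg
model with unit couplings, part (b) gives $w_{\mathsf L}\ge D$. For the
magnetization $\sum_i\sigma_i^z$, standard snapshots have $\Gamma=2n\id$, so
part (a) gives $w_{\mathsf S}=2$, while $w_{\mathsf L}=0$.

When $w>0$, Theorem~\ref{thm:main} shows that a resolution
$1\ll\Delta\ll\sqrt{n/\log n}$ takes
\begin{align}
 N=\exp\Big[\Big(\frac{\pi^2w}{4}+o(1)\Big)\frac n{\Delta^2}\Big]
\end{align}
rounds. By comparison, the empirical distribution of projective energy
measurements has expected error at most $\norm H/\sqrt N$, so
$O(n^2/\Delta^2)$ of them suffice. For the Ising and Heisenberg models above
and $\Delta=n^{1/4}$, entangling measurements therefore need polynomially
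many rounds, whereas single-qubit measurements need $e^{\Theta(\sqrt n)}$.

\section{Discussion and conclusions}
\label{sec:discussion}

For translation-invariant finite-range Hamiltonians, in the regimes of
Theorem~\ref{thm:main}, the optimal excess variance of a single shot fixes the
energy resolution of the whole experiment. Adapting between rounds and
assuming an i.i.d.\ source both leave the leading term unchanged.

The lower bounds concern the worst case over states, and promises about the
state can make the task easier. The sharp Wasserstein law assumes that $N$ is
superpolynomial in $n$, although the amplitude law also covers polynomial
budgets. We count measurement rounds and do not bound the cost of
postprocessing. We have only bounded $w$ for interacting models, and have not
classified the interactions with $w_{\mathsf L}=0$. The sharp constant on
general interaction graphs remains open, as does the effect of local quantum
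memory across rounds.

\onecolumngrid
\appendix

\section{Notation and preliminaries}
\label{app:prelim}

For a function $Y$ of the outcome, $\overline Y=\sum_xY_xE_x$ is its
\emph{mean operator}. Zero effects are discarded, and logarithms are natural.
In this appendix and the next, constants depend only on $k,J,b$. The first
lemma is a standard polymer estimate~\cite{kp,wild}. We prove the two-sided
form that we need, using Dobrushin's induction.

\begin{lemma}
\label{lem:cluster}
Let $H$ be $(k,J)$-local on $n$ sites. Let $\varphi=\bigotimes_i\varphi_i$ and
$\omega=\bigotimes_i\omega_i$ satisfy $\tr(\varphi_i\omega_i)=1$ and
$\norm{\varphi_i}\norm{\omega_i}_1\le b$. For
$|z|+|z'|\le[2ekJ(2b)^k]^{-1}$,
\begin{align}
 \tr(\varphi\,e^{zH}\omega\,e^{z'H})=e^{f},\qquad|f|\le n .
\end{align}
Here $f$ vanishes at $z=z'=0$. It is analytic in $z$, $z'$, and in any
parameter on which the $\omega_i$ depend analytically while satisfying the
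hypotheses.
\end{lemma}

\pf
Let $Z_\Lambda$ be the trace with $H$ replaced by
$\sum_{S\subseteq\Lambda}h_S$, so that $Z_\emptyset=1$. Fix $i\in\Lambda$ and
expand both exponentials. In each monomial, collect the terms that are
connected to $i$ through overlapping supports, and let $G$ be the union of
these supports. The other terms act on $\Lambda\setminus G$, so they commute
with the collected ones and the trace factorizes. The number of interleavings
splits the factorials. Hence
\begin{align}
 Z_\Lambda=Z_{\Lambda\setminus i}
 +\sum_{i\in G\subseteq\Lambda}\kappa(G)\,Z_{\Lambda\setminus G},
 \label{eq:recursion}
\end{align}
where $\kappa(G)$ is the sum of the connected monomials with union $G$.

A connected monomial with $p$ terms has $|G|\le kp$, and its trace is at most
$b^{|G|}\prod\norm{h_S}$ in modulus. Its terms have a spanning tree rooted at
a term containing $i$, and there are $p^{p-1}$ rooted labeled trees. Summing
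from the leaves gives a factor at most $kJ$ for each vertex. Since
$p^{p-1}\le e^pp!$,
\begin{align}
 \sum_{G\ni i}2^{|G|}|\kappa(G)|
 \le\sum_{p\ge1}\frac{(|z|+|z'|)^p}{p!}\,p^{p-1}[kJ(2b)^k]^p
 \le\sum_{p\ge1}2^{-p}=1 .
\end{align}
We show by induction on $|\Lambda|$ that
$|Z_\Lambda/Z_{\Lambda\setminus i}-1|\le1/2$. The hypothesis gives
$|Z_{\Lambda\setminus G}/Z_{\Lambda\setminus i}|\le2^{|G|-1}$, and
Eq.~\eqref{eq:recursion} then gives the claim. Remove the sites one at a time,
and let $f$ be the sum of the principal logarithms of the $n$ ratios.
\done

By Cauchy's estimates, the derivatives of $f$ of any fixed order are $O(n)$ on
a smaller domain. Take $\varphi=\id$, $z'=0$ and Hermitian $\omega_i$. Then
$f$ is real on the real axis, with $f'(0)=\tr(\omega H)$ and
$f''(0)=\tr(\omega H^2)-[\tr(\omega H)]^2$. For small real $\lambda$ and $t$
we obtain
\begin{align}
 \tr(\omega e^{\lambda H})&=\exp[\lambda\tr(\omega H)+O(n\lambda^2)],
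 \label{eq:real}\\
 |\tr(\omega e^{itH})|^2&=\exp\big[t^2\{[\tr(\omega H)]^2-\tr(\omega H^2)\}
 +O(nt^4)\big].
 \label{eq:imag}
\end{align}

\begin{lemma}
\label{lem:mgf}
In a product shadow scheme, let $Y$ be a real function of the outcome that is
$(k,J)$-local when viewed as a diagonal operator. Then, for all real
$\lambda$,
\begin{align}
 e^{-Cn\lambda^2}e^{\lambda\overline Y}\le\overline{e^{\lambda Y}}
 \le e^{Cn\lambda^2}e^{\lambda\overline Y}.
\end{align}
\end{lemma}

\pf
The operator $\overline Y$ is also $(k,J)$-local. For fixed $x$, the signed
distribution $x'\mapsto\tr(\hat\rho_xE_{x'})$ is a product over sites. Each
factor has total mass one and $\ell^1$ norm at most $b$. For small $\lambda$,
apply Eq.~\eqref{eq:real} to this distribution and $Y$, and then to
$\hat\rho_x$ and $\overline Y$:
\begin{align}
 \tr\big(\hat\rho_x\overline{e^{\lambda Y}}\big)
 =\exp[\lambda\tr(\hat\rho_x\overline Y)+O(n\lambda^2)]
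 =e^{O(n\lambda^2)}\tr\big(\hat\rho_xe^{\lambda\overline Y}\big).
\end{align}
All three quantities are positive. Multiply by $E_x$, sum over $x$, and use
Eq.~\eqref{eq:dual}. For $|\lambda|$ above a constant, the claim follows from
$|Y|\le Jn$ and $\norm{\overline Y}\le Jn$ after increasing $C$.
\done

\section{Proof of Theorem~\ref{thm:shadows}}
\label{app:shadows}

The estimator $X$ is a local function of the outcome. So is
\begin{align}
 Y=X^2-\tr(\hat\rho_xH^2)=\sum_{S\cap S'\ne\emptyset}
 \big[\tr(\hat\rho_xh_S)\tr(\hat\rho_xh_{S'})
 -\operatorname{Re}\tr(\hat\rho_xh_Sh_{S'})\big],
\end{align}
because pairs with disjoint supports cancel. The locality parameters of both
depend only on $k,J,b$. Since $\overline Y=\Gamma$, we have
$\norm\Gamma\le Cn$.

\emph{Part (a).} The function $h(u)=u/(1+u)$ is operator concave and operator
monotone on $[0,\infty)$. Jensen's operator inequality~\cite{hp} states that
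$\overline{h(U)}\le h(\overline U)$ for a positive function $U$ of the
outcome. With Lemma~\ref{lem:mgf}, this gives, for $\lambda>0$ and real $y$,
\begin{align}
 \overline{h(e^{\lambda(X-y)})}\le h\big(e^{\lambda(H+Cn\lambda-y)}\big).
\end{align}
Let $X'\sim\mu_\rho$, and let $\zeta$ be an independent logistic variable, so
that $\Pr(\zeta>-s)=h(e^s)$. Taking the expectation in $\rho$ yields
\begin{align}
 \Pr(X+\zeta/\lambda>y)\le\Pr(X'+\zeta/\lambda+Cn\lambda>y).
\end{align}
The same argument applies to $-H$, and $\zeta$ is symmetric. The quantile
functions of $X+\zeta/\lambda$ and $X'+\zeta/\lambda$ therefore differ by at
most $Cn\lambda$. Since $\Pr(|\zeta|>s)\le2e^{-s}$, we have
$(\E|\zeta|^p)^{1/p}\le2p$. The triangle inequality bounds the distance in
(a) by $Cn\lambda+4p/\lambda$. Take $\lambda=\sqrt{p/n}$.

\emph{Part (b).} By Eq.~\eqref{eq:imag},
$|\tr(\hat\rho_xe^{itH})|^2=\exp[t^2Y+O(nt^4)]$. By Lemma~\ref{lem:mgf}, the
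mean operator of this function lies between $e^{-Cnt^4}e^{t^2\Gamma}$ and
$e^{Cnt^4}e^{t^2\Gamma}$. Take norms and use $\Gamma\ge0$.

\emph{Part (c).} We first verify the classical identity~\cite{vaaler}
\begin{align}
 \int_{\mathbb R}|\Theta(y)-g_T(y)|\,dy=\frac\pi{2T}.
 \label{eq:favard}
\end{align}
By scaling, take $T=\pi$. For $y>0$, move the integral of $\cot(t/2)e^{ity}$
over $(0,\pi)$ to the vertical half-lines above $0$ and $\pi$. The pole at
$0$ contributes $\pi$ to the imaginary part, and the half-line above $0$
contributes nothing to it. This leaves
\begin{align}
 1-g_\pi(y)=\frac{\sin\pi y}{2\pi}\int_0^\infty\tanh(s/2)\,e^{-sy}\,ds .
\end{align}
Since $\int_0^\infty|\sin\pi y|e^{-sy}dy=\pi\coth(s/2)/(s^2+\pi^2)$, we get
$\int_0^\infty|1-g_\pi|=1/4$. The negative half-line contributes equally,
which proves Eq.~\eqref{eq:favard}.

Next, let $y\in I$ and $0<t\le T$. By Lemma~\ref{lem:cluster},
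$\tr(\hat\rho_xe^{it(y-H)})$ is the exponential of a complex number of modulus
$O(nt)$. Thus $\norm{\sin t(y-H)}_{\rm S}\le Cnt$ for $t\le1/n$. For larger
$t$ we use $\norm{\sin t(y-H)}_{\rm S}\le\norm{e^{itH}}_{\rm S}$ and part (b).
The weight in Eq.~\eqref{eq:g} is at most $1/(\pi t)$, so
\begin{align}
 \norm{g_T(y-H)}_{\rm S}\le s_T:=C\log(2n)\,e^{T^2\norm\Gamma/2+CnT^4}.
\end{align}
The $j$th summand in Eq.~\eqref{eq:estimator} has conditional mean
$\tr[\rho_jg_T(y-H)]$ and conditional second moment at most $s_T^2$.
Martingale differences are orthogonal, and therefore
\begin{align}
 \E\,\big|\tilde F(y)-\tr[\bar\rho_Ng_T(y-H)]\big|\le s_T/\sqrt N .
\end{align}
Let $F(y)=\tr[\bar\rho_N\Theta(y-H)]$. Equation~\eqref{eq:favard} now gives
$\E\int_I|\tilde F-F|\le\pi/(2T)+2Jns_T/\sqrt N$. Clipping cannot increase
this error. Increasing rearrangement is a contraction in $L^1(I)$ and fixes
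$F$, so it cannot increase the error either~\cite{cfg}.
\done

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Put $w_\ell=v(H_{\Lambda_\ell})/\ell^D$, $w_-=\liminf_\ell w_\ell$ and
$w_+=\limsup_\ell w_\ell$. These are finite by Theorem~\ref{thm:shadows}. We
prove the upper bounds with $w_-$ and the lower bounds with $w_+$.

Constants $C$ depend only on the interaction. Constants $C',c'$ may also
depend on auxiliary parameters that stay fixed as $L\to\infty$. In the lower
bound, no constant depends on the measurement.

Let $\mathcal T_R$ be the normalized partial trace over $R\subseteq B$,
tensored with $\id_R$. It annihilates every Pauli string that touches $R$. A
product $PP'$ survives only if $P$ and $P'$ agree on $R$, so two such strings
either both avoid $R$ or overlap in $R$. Hence
\begin{align}
 \mathcal T_R(H_B)=H_{B\setminus R},\qquad
 \norm{\mathcal T_R(H_B^2)-H_{B\setminus R}^2}\le C|R| .
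 \label{eq:erase}
\end{align}

\subsection{A block scheme with nearly optimal noise}

\begin{lemma}
\label{lem:block}
For every $\epsilon>0$ and all large $L$, the model allows a product shadow
scheme with $\norm\Gamma\le(w_-+\epsilon)n$. Its sites are single qubits and
cubes of a fixed size, and its parameter $b$ is independent of $L$.
\end{lemma}

\pf
For a fixed POVM and a real function $Y$ of its outcome, let
$\nu(Y)=\norm{\overline{Y^2}-\overline Y^2}^{1/2}$. By Eq.~\eqref{eq:noise},
this is the norm of the map
$\psi\mapsto\bigoplus_xE_x^{1/2}(Y_x-\overline Y)\psi$. The map is linear in
$Y$, so $\nu$ is a seminorm.

Pack $\Lambda_L$ with cubes of side $\ell$, and use standard Pauli shadows on
the $o(n)$ remaining qubits. All cubes are treated identically. On a cube
$B$, choose an allowed measurement and an unbiased estimator $X^\circ$ of
$H_B$ with $\nu(X^\circ)^2\le v(H_B)+1$. We need one measurement that
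provides both an estimator $X_B$ of $H_B$ and an unbiased estimator $Y_P$ of
every string $P$ on $B$, with $Y_{\id}=1$. In model $\mathsf S$, take
$X_B=X^\circ$ and the standard $Y_P$.

In model $\mathsf L$, fix $\gamma\in(0,1)$. Select each cube of side $r$ inside
$B$ independently with probability $\gamma$, and let $R$ be the union of the
selected cubes. Measure the qubits of $R$ in random Pauli bases and reset them
to the maximally mixed state. Then perform the measurement that gives
$X^\circ$. Let $Y_P$ be the standard estimator of $P$ divided by
$\Pr(\supp P\subseteq R)$ when $\supp P\subseteq R$, and zero otherwise. This
probability is always positive. It is at least $\gamma$ if $P$ fits in a cube
of side $r$. For such strings, $p_P=\Pr(R\cap\supp P\ne\emptyset)\le C\gamma$.

After the reset, $X^\circ$ has mean operator
$\E_RH_{B\setminus R}=\sum_P(1-p_P)\alpha_PP$. Thus
\begin{align}
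 X_B=X^\circ+\sum_{\supp P\subseteq B}p_P\alpha_PY_P
\end{align}
is unbiased for $H_B$. By Eq.~\eqref{eq:erase}, we now have
\begin{align}
 \nu(X^\circ)^2\le v(H_B)+1+C\,\E|R|
 +\norm{\E_RH_{B\setminus R}^2-(\E_RH_{B\setminus R})^2}
 \le v(H_B)+1+C\gamma\ell^D .
\end{align}
In the last step, the events that $R$ avoids two given strings have covariance
at most $C\gamma$ in modulus, and are independent when the strings are more
than $2r$ apart. For such distant strings we also have
$\overline{Y_PY_{P'}}=PP'$. For nearby terms of $H_B$,
$\norm{\overline{Y_PY_{P'}}}\le C/\gamma$. Therefore
$\nu(\sum_Pp_P\alpha_PY_P)^2\le C\gamma\ell^D$. In both models,
\begin{align}
 \ell^{-D/2}\nu(X_B)\le(w_\ell+\ell^{-D}+C\gamma)^{1/2}+C\sqrt\gamma .
 \label{eq:blocknoise}
\end{align}

For large $\ell$, there is a string $P_0$ in $B$ with $\alpha_{P_0}\ne0$ at
distance more than $r$ from the complement of $B$. Define the snapshot of the
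cube by
\begin{align}
 \hat\rho_B=2^{-|B|}\Big[\sum_PY_PP
 +\frac{X_B-\sum_P\alpha_PY_P}{\alpha_{P_0}}\,P_0\Big],
\end{align}
where the sums run over strings on $B$ and $\alpha_{\id}=0$. The numerator has
mean operator zero, so Eq.~\eqref{eq:dual} holds. The snapshot is Hermitian,
has unit trace, takes finitely many values, and satisfies
$\tr(\hat\rho_BH_B)=X_B$.

For the resulting scheme, $X=\sum_BX_B+X_\partial$, where $X_\partial$
estimates the $Cn/\ell+o(n)$ or fewer terms not contained in one cube. Each of
these terms is estimated by a product of $Y$'s that does not involve $P_0$.
Such products are bounded by a constant depending only on $\gamma$ and the
interaction, and distant pairs again do not contribute to the noise. Hence
$\nu(X_\partial)^2\le C_\gamma n/\ell+o(n)$. Different cubes are measured
separately, so $\nu(\sum_BX_B)^2\le\sum_B\nu(X_B)^2$. It follows that
$(\norm\Gamma/n)^{1/2}$ is at most the right side of
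Eq.~\eqref{eq:blocknoise} plus $(C_\gamma/\ell)^{1/2}+o(1)$. Choose $\gamma$
small, and then $\ell$ large with $w_\ell$ close to $w_-$.
\done

\subsection{A dual certificate on one block}

\begin{lemma}
\label{lem:dual}
For a cube $K$, there are a full-rank state $\sigma$ and a Hermitian operator
$A$ on $K$ such that every allowed POVM on $K$ satisfies
\begin{align}
 2\tr(AH_K)-\tr(\sigma H_K^2)
 -\sum_x\frac{[\tr(AE_x)]^2}{\tr(\sigma E_x)}\ge v(H_K)-1 .
 \label{eq:certificate}
\end{align}
\end{lemma}

\pf
Consider all pairs $(M_1,M_2)$ with $M_1=\overline Y$ and
$M_2\ge\overline{Y^2}$ for some allowed POVM and real $Y$. They form a convex
set. In model $\mathsf L$ this follows by choosing between two protocols at
random, and in model $\mathsf S$ by convexity of the square. By the definition
of $v$, the set does not contain $(H_K,\,H_K^2+v(H_K)-\frac12)$. A separating
hyperplane gives Hermitian $(A,\sigma)\ne(0,0)$ with
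\begin{align}
 \tr(\sigma M_2)-2\tr(AM_1)\ge\tr(\sigma H_K^2)
 +\big(v(H_K)-\tfrac12\big)\tr\sigma-2\tr(AH_K)
\end{align}
on the whole set. Since $M_2$ can be increased freely, $\sigma\ge0$. Since
$M_1$ ranges over all Hermitian operators, $\sigma=0$ would force $A=0$. We
may therefore take $\tr\sigma=1$.

Adding a small positive multiple of $\id$ to $\sigma$ cannot decrease the left
side, because $M_2\ge0$. After rescaling $\sigma$ and $A$ together, the
inequality holds for a full-rank state, with $1$ in place of $\frac12$. Now
choose $Y_x=\tr(AE_x)/\tr(\sigma E_x)$ and $M_2=\overline{Y^2}$.
\done

\subsection{From blocks to the lattice}

Assume $0<6\epsilon<w_+$. Pack $\Lambda_L$ with cubic cells $B$ of side
$\ell+4r$. Each cell has a central core $K$ of side $\ell$ and a rim of width
$2r$. Let $\sigma_B$ and $A_B$ be the operators of Lemma~\ref{lem:dual} on the
core, tensored with the maximally mixed state on the rim. Write
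$\mathcal J_O(M)=(OM+MO)/2$, and define
\begin{align}
 \tau_B=A_B-\mathcal J_{H_B}(\sigma_B)-\beta\sigma_B,\qquad
 \beta=\tr A_B-\tr(\sigma_BH_B).
\end{align}
Then $\tr\tau_B=0$. Let $\sigma_u=\bigotimes_B(\sigma_B+u\tau_B)$, with the
$o(n)$ qubits outside the cells maximally mixed. For small real $u$ this is a
full-rank state.

For a nonzero effect $\varphi$ that is a product over qubits, define
\begin{align}
 f(u,z,a)=\log\frac{\tr(\varphi\,e^{(z/2+ia)H}\sigma_u\,e^{(z/2-ia)H})}
 {\tr(\varphi\sigma_0)},\qquad
 Q(\varphi)=\frac{d^2}{ds^2}f(s,s,0)\Big|_{s=0}.
\end{align}
Apply Lemma~\ref{lem:cluster} with the cells and the remaining qubits as
sites, and with $\omega_B=(\sigma_B+u\tau_B)/\tr[\varphi_B(\sigma_B+u\tau_B)]$.
Since $\sigma_B$ has full rank, the hypotheses hold uniformly in $\varphi$ for
small complex $u$. The normalizations add
$\sum_B\log[1+u\tr(\varphi_B\tau_B)/\tr(\varphi_B\sigma_B)]$. Thus $f$ is
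analytic and bounded by $C'n$ on a polydisc independent of $L$ and $\varphi$.
It is real for real arguments. On a smaller polydisc, its derivatives of each
fixed order are bounded by $C'n$.

Let $\E_\theta$ denote the average over outcomes in the state $\sigma_\theta$,
with $Q$ evaluated on the effect of the outcome.

\begin{lemma}
\label{lem:Q}
One can fix $\ell$ and $\theta_0,\lambda_0>0$ so that, for all large $L$, all
allowed POVMs, $|\theta|\le\theta_0$ and $0\le\lambda\le\lambda_0$,
\begin{align}
 \E_\theta\,e^{-\lambda Q}\le e^{-\lambda(w_+-2\epsilon)n}.
\end{align}
\end{lemma}

\pf
\emph{Removing the terms between cells.} Write $H=H_0+H_\partial$ with
$H_0=\sum_BH_B$. The number $n_\partial$ of strings in $H_\partial$ is at most
$Cn/\ell+o(n)$. Put $\langle M\rangle=\tr(\varphi M)/\tr(\varphi\sigma_0)$,
and let $\dot\sigma,\ddot\sigma$ be the derivatives of $\sigma_u$ at zero.
Then
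\begin{align}
 Q=\langle\ddot\sigma+2\mathcal J_H\dot\sigma+\mathcal J_H^2\sigma_0\rangle
 -\langle\dot\sigma+\mathcal J_H\sigma_0\rangle^2 .
 \label{eq:Q}
\end{align}
With $H_0$ in place of $H$, the trace defining $f$ factorizes, and this
expression becomes $\sum_Bq_B(\varphi_B)$, where
\begin{align}
 q_B(\varphi_B)=\frac{d^2}{ds^2}\log
 \tr\big[\varphi_B\,e^{sH_B/2}(\sigma_B+s\tau_B)e^{sH_B/2}\big]\Big|_{s=0}.
\end{align}
The function $q_B$ is bounded by $C'$ and does not change when $\varphi_B$ is
rescaled.

We have $\dot\sigma=\sum_B(A^{(B)}-\beta\sigma_0)-\mathcal J_{H_0}\sigma_0$,
where $A^{(B)}$ is $\sigma_0$ with $\sigma$ replaced by $A$ on the core of
$B$. A string $P$ of $H_\partial$ acts only on maximally mixed qubits. Since
$\varphi$ is a product over qubits,
$\langle\mathcal J_PM\rangle=\langle\mathcal J_P\sigma_0\rangle\langle M\rangle$
for $M=A^{(B)}$ and for $M=\sigma_0$. Expanding Eq.~\eqref{eq:Q} therefore
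writes $Q-\sum_Bq_B$ as a sum, with coefficients bounded by $C$, of terms
\begin{align}
 \langle\mathcal J_P\mathcal J_{P'}\sigma_0\rangle
 -\langle\mathcal J_P\sigma_0\rangle\langle\mathcal J_{P'}\sigma_0\rangle ,
\end{align}
where $P,P'$ are strings of $H$ and at least one belongs to $H_\partial$. If
their supports are disjoint, the term vanishes by the same factorization. If
they overlap, both avoid the cores. The brackets are then expectation values
in the product state $\varphi/\tr\varphi$, and the term is at most $2$ in
modulus. Hence, for every $\varphi$,
\begin{align}
 \Big|Q-\sum_Bq_B\Big|\le Cn_\partial .
 \label{eq:split}
\end{align}

\emph{The mean on one cell.} The operator inside the trace defining $q_B$ has
first derivative $A_B-\beta\sigma_B$. Its second derivative has trace
$2\tr(\tau_BH_B)+\tr(\sigma_BH_B^2)$. For an allowed POVM on $B$, it follows
that
\begin{align}
 \sum_x\tr(\sigma_BE_x)\,q_B(E_x)
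 =2\tr(A_BH_B)-\tr(\sigma_BH_B^2)
 -\sum_x\frac{[\tr(A_BE_x)]^2}{\tr(\sigma_BE_x)}+\beta^2 .
\end{align}
The maximally mixed rim can be simulated by classical randomness, so the last
sum equals the corresponding sum for an allowed POVM on $K$. By
Eqs.~\eqref{eq:erase} and~\eqref{eq:certificate}, the mean of $q_B$ is at least
$q_*:=\ell^Dw_\ell-1-C\ell^{D-1}$. Replacing $\sigma_B$ by
$\sigma_B+\theta\tau_B$ changes each outcome probability by a relative amount
at most $C'|\theta|$. In that state, for small $\theta$ and $\lambda\ge0$,
every allowed POVM on $B$ therefore satisfies
\begin{align}
 \E\,e^{-\lambda q_B}\le\exp[-\lambda q_*+C'\lambda(|\theta|+\lambda)] .
 \label{eq:cell}
\end{align}

\emph{Combining the cells.} We claim that
$\E_\theta\prod_Be^{-\lambda q_B}$ is at most the product of the
bounds~\eqref{eq:cell}. In model $\mathsf S$ this is independence. In model
$\mathsf L$, at any stage of the round, let $V_B$ be the supremum of the
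conditional mean of the final value of $e^{-\lambda q_B}$ over all finite
continuations acting on $B$. The conditional state remains a product over
cells, so $V_B$ depends only on the operations and outcomes in $B$. A step in
$B$ changes only $V_B$. It cannot increase $V_B$ on average, because the step
followed by a continuation is itself a continuation. Thus $\prod_BV_B$ is a
supermartingale. Initially each factor obeys Eq.~\eqref{eq:cell}. At the end
$V_B\ge e^{-\lambda q_B}$, by the empty continuation. This proves the claim.

There are $(1-o(1))n/(\ell+4r)^D$ cells. Choose $\ell$ large, with $w_\ell$
close to $w_+$, so that $\sum_Bq_*-Cn_\partial\ge(w_+-\epsilon)n$ for large
$L$. Then choose $\theta_0$ and $\lambda_0$ small, and use
Eq.~\eqref{eq:split}.
\done

\subsection{Two states with interlaced energy distributions}

\begin{lemma}
\label{lem:pair}
Fix $0<6\epsilon<w_+$, $\eta\in(0,1)$ and an integer $m\ge8$. Let $T>0$
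satisfy $T\to0$ and $nT^2\to\infty$. For large $L$ there are states
$\rho_\pm$ such that every allowed POVM obeys
\begin{align}
 \sum_x\frac{[\tr E_x(\rho_+-\rho_-)]^2}{\tr(E_x\rho_-)}
 \le C'e^{-(w_+-5\epsilon)nT^2},
 \label{eq:chi}
\end{align}
while
\begin{align}
 \W_1(\mu_{\rho_+},\mu_{\rho_-})
 &\ge(1-\eta)\Big(1-\frac2{\sqrt m}-o(1)\Big)\frac\pi T,
 \label{eq:far}\\
 \tr[(\rho_+-\rho_-)\cos TH]&\ge(1-\eta)(2-4/m)-o(1).
 \label{eq:farcos}
\end{align}
\end{lemma}

\pf
Let $G(\theta)\propto e^{-\epsilon n\theta^2/2}$ be normalized on
$[-\theta_0,\theta_0]$, and put
$\bar\sigma=\int_{-\theta_0}^{\theta_0}G(\theta)\sigma_\theta\,d\theta$.
Define
\begin{align}
 \Omega(t,a)=e^{i(t/2+a)H}\bar\sigma\,e^{i(t/2-a)H},\qquad
 p_{\theta,a}=\tr(\varphi\,e^{iaH}\sigma_\theta e^{-iaH}).
\end{align}
We first show that $\Omega(t,a)$ is nearly invisible to allowed measurements
when $T\le|t|\le mT$ and $|a|\le mT$.

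\emph{Shifting the contour.} The function $s\mapsto f(\theta+s,s,a)$ is real
on the real axis. Its second derivative at zero differs from $Q$ by at most
$C'n(|\theta|+|a|)$. After decreasing $\theta_0$ if necessary, Taylor's
theorem gives, for large $L$ and $|\theta|\le\theta_0$,
\begin{align}
 \operatorname{Re}f(\theta+it,it,a)
 \le f(\theta,0,a)-\tfrac12t^2(Q-\epsilon n).
\end{align}
Similarly,
$\operatorname{Re}f(\pm\theta_0+iy,it,a)\le f(\pm\theta_0,0,a)+C'nt^2$ for
$|y|\le|t|$, since the first-order terms are imaginary.

The integrand of $\tr[\varphi\,\Omega(t,a)]$ is entire in $\theta$. Move the
contour to $[-\theta_0,\theta_0]+it$, adding two vertical segments. On the
horizontal segment, $|G(\theta+it)|=G(\theta)e^{\epsilon nt^2/2}$. On the
vertical ones, $|G|\le C'\sqrt n\,e^{-\epsilon n(\theta_0^2-t^2)/2}$. Since
$t\to0$, we obtain
\begin{align}
 |\tr[\varphi\,\Omega(t,a)]|\le
 \int G(\theta)\,p_{\theta,a}\,e^{-t^2(Q-2\epsilon n)/2}\,d\theta
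 +e^{-c'n}(p_{\theta_0,a}+p_{-\theta_0,a}).
\end{align}
Let $\omega_a=\frac13e^{iaH}(\bar\sigma+\sigma_{\theta_0}
+\sigma_{-\theta_0})e^{-iaH}$ and $\mathcal L_a=p_{\theta,a}/p_{\theta,0}$.
Squaring, dividing by $\tr(\varphi\omega_a)$ and summing over the effects
gives
\begin{align}
 \sum_x\frac{|\tr[E_x\Omega(t,a)]|^2}{\tr(E_x\omega_a)}
 \le6e^{2\epsilon nt^2}\int G(\theta)\,
 \E_\theta[\mathcal L_ae^{-t^2Q}]\,d\theta+12e^{-2c'n}.
 \label{eq:visibility}
\end{align}

\emph{Removing the rotation.} The bound on $\partial_a^2f$ gives
$\mathcal L_a^2\le e^{C'na^2}\mathcal L_{2a}$. Also
$\E_\theta\mathcal L_a=\E_\theta\mathcal L_{2a}=1$. For fixed $p>2$ and large
$L$, H\"older's inequality and Lemma~\ref{lem:Q} yield
\begin{align}
 \E_\theta[\mathcal L_ae^{-t^2Q}]
 \le(\E_\theta\mathcal L_a)^{1-2/p}(\E_\theta\mathcal L_a^2)^{1/p}
 (\E_\theta e^{-pt^2Q})^{1/p}
 \le e^{C'na^2/p}\,e^{-(w_+-2\epsilon)nt^2}.
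\end{align}
Choose $p$ with $C'm^2/p\le\epsilon$. The right side of
Eq.~\eqref{eq:visibility} is then at most $C'e^{-(w_+-5\epsilon)nT^2}$.

\emph{Filtering in energy.} Let
$\Phi_\pm(y)=m^{-1/2}\sum_{j=0}^{m-1}(\pm1)^je^{ijTy}$. Then
\begin{align}
 \Phi_\pm(H)\,\bar\sigma\,\Phi_\pm(H)^\dagger
 =\frac1m\sum_{j,j'=0}^{m-1}(\pm1)^{j-j'}\,
 \Omega\big((j-j')T,\,(j+j')T/2\big)=\rho_0+\Xi_\pm .
\end{align}
Here $\rho_0$ collects the terms with $j=j'$. It is a state and does not
depend on the sign. Let $\omega$ be the average of $\omega_a$ over
$a=0,T/2,\dots,(m-1)T$. For an allowed POVM, define the seminorm
$\norm M_E^2=\sum_x|\tr(E_xM)|^2/\tr(E_x\omega)$. Since
$\omega\ge\omega_a/(2m)$, the Cauchy--Schwarz inequality and the preceding
bound give
\begin{align}
 |\tr\Xi_\pm|\le\norm{\Xi_\pm}_E\le\xi:=C'e^{-(w_+-5\epsilon)nT^2/2}\to0 .
\end{align}
Set
\begin{align}
 \rho_\pm=(1-\eta)(\rho_0+\Xi_\pm)+[\eta-(1-\eta)\tr\Xi_\pm]\,\omega .
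\end{align}
These operators have unit trace, and $\rho_\pm\ge\eta\omega/2$ for large $L$.
Moreover $\norm{\rho_+-\rho_-}_E\le4\xi$. The left side of Eq.~\eqref{eq:chi}
is thus at most $32\xi^2/\eta$.

\emph{Comparing the energies.} The operator $\rho_0+\Xi_\pm$ has energy
measure $|\Phi_\pm|^2\mu_{\bar\sigma}$, of total mass $1+o(1)$. Summing the
geometric series shows that
\begin{align}
 |\Phi_+(y)|^2\sin^2(Ty/2)\le1/m,\qquad|\Phi_-(y)|^2\cos^2(Ty/2)\le1/m .
 \label{eq:fejer}
\end{align}
The coefficients of $\omega$ in $\rho_+$ and $\rho_-$ differ by $o(1)$, so
Eq.~\eqref{eq:farcos} follows.

Let $\psi(y)$ be the distance from $y$ to $(2\pi/T)\mathbb Z$. This function
is $1$-Lipschitz, and
\begin{align}
 0\le\psi(y)\le\frac\pi T|\sin(Ty/2)|,\qquad
 0\le\frac\pi T-\psi(y)\le\frac\pi T|\cos(Ty/2)| .
\end{align}
By Eq.~\eqref{eq:fejer} and the Cauchy--Schwarz inequality, the integral of
$\psi$ against $|\Phi_+|^2\mu_{\bar\sigma}$ is at most
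$(m^{-1/2}+o(1))\pi/T$. Its integral against $|\Phi_-|^2\mu_{\bar\sigma}$ is
at least $(1-m^{-1/2}-o(1))\pi/T$. This proves Eq.~\eqref{eq:far}.
\done

\subsection{Completing the proof}

It suffices to prove the upper bounds for history-dependent sources and the
lower bounds for i.i.d.\ sources. The lower bounds are trivial if $w_+=0$.
Relative to the sites of Lemma~\ref{lem:block}, the Hamiltonian is local with
parameters independent of $L$, so Theorem~\ref{thm:shadows} applies to that
scheme.

Relative entropy is at most the $\chi^2$ divergence. By Eq.~\eqref{eq:chi} and
the chain rule, the records of any adaptive $N$-round protocol on the i.i.d.\
sources $\rho_+$ and $\rho_-$ have relative entropy at most
\begin{align}
 C'Ne^{-(w_+-5\epsilon)nT^2}.
 \label{eq:kl}
\end{align}

\emph{Part (b).} Use the scheme of Lemma~\ref{lem:block}, and average
$\tr(\hat\rho_xe^{itH})$ over the rounds. By orthogonality of martingale
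differences and Chebyshev's inequality,
$\lceil12\norm{e^{itH}}_{\rm S}^2\rceil$ rounds suffice.
Theorem~\ref{thm:shadows}(b) then gives
$\log N(t)\le(w_-+\epsilon+o(1))nt^2$.

Conversely, apply Lemma~\ref{lem:pair} with $T=|t|$, $\eta=1/4$ and $m=8$. By
Eq.~\eqref{eq:farcos}, the two amplitudes differ by more than one for large
$L$. The records of a successful protocol must then have total variation
distance at least $1/3$. Pinsker's inequality and Eq.~\eqref{eq:kl} give
$\log N(t)\ge(w_+-5\epsilon-o(1))nt^2$. Letting $\epsilon\to0$ shows that
$w_+\le w_-$. Hence the limit $w$ exists and (b) holds.

\emph{Part (a).} For the upper bound, use Lemma~\ref{lem:block} and
Eq.~\eqref{eq:upper} with
\begin{align}
 T^2=\frac{(1-\epsilon)\log N}{(w+\epsilon)n}.
\end{align}
Since $\log N=o(n)$, we have $T\to0$ and $nT^4=o(\log N)$. Since
$\log n=o(\log N)$, the second term of Eq.~\eqref{eq:upper} is at most
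$N^{-\epsilon/2+o(1)}$. Thus $R(N)\le\pi/(2T)+o(1)$. Now let $\epsilon\to0$.

For the lower bound, apply Lemma~\ref{lem:pair} with
$T^2=\log N/[(w-6\epsilon)n]$. Expression~\eqref{eq:kl} tends to zero, and so
does the total variation distance between the two records. Every output
$\hat\mu$ satisfies
$\W_1(\hat\mu,\mu_{\rho_+})+\W_1(\hat\mu,\mu_{\rho_-})
\ge\W_1(\mu_{\rho_+},\mu_{\rho_-})$. Integrating this over the common part of
the two record distributions, and using Eq.~\eqref{eq:far}, gives
\begin{align}
 R(N)\ge(1-\eta)\Big(1-\frac2{\sqrt m}-o(1)\Big)\frac\pi{2T}.
\end{align}
Take $L\to\infty$, and then $\epsilon,\eta\to0$ and $m\to\infty$.
\done

\section{Proof of Theorem~\ref{thm:models}}
\label{app:models}

Let $d=2^n$. Here $\E$ averages over outcomes in the maximally mixed state.
Every unbiased estimator satisfies $\norm\Gamma\ge\E X^2-\tr(H^2)/d$.

\emph{Part (a).} Let $X^{\rm std}$ be the standard Pauli estimator, and put
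$A=\sum_P3^{|\supp P|}\alpha_PP$, summed over the terms of $H$. Then
$X^{\rm std}_x=\tr(AE_x)/\tr E_x$. Every unbiased $X$, including
$X^{\rm std}$, therefore has $\E[XX^{\rm std}]=\tr(AH)/d$. From
$\E(X-X^{\rm std})^2\ge0$ we get
\begin{align}
 \E X^2\ge\tr(AH)/d=\sum_P3^{|\supp P|}\alpha_P^2 .
\end{align}
Subtract $\tr(H^2)/d=\sum_P\alpha_P^2$, divide by $n$, and let $L\to\infty$.

\emph{Part (b).} Split each product effect into multiples of pure product
states $|\phi\rangle\langle\phi|$, keeping the value of $X$. Then
$\E|\phi\rangle\langle\phi|=\id/d$ and
$\E[X\langle H\rangle_\phi]=\tr(H^2)/d$. From
$\E(X-\langle H\rangle_\phi)^2\ge0$ we obtain
\begin{align}
 \norm\Gamma\ge\tr(H^2)/d-\E\langle H\rangle_\phi^2=\E\Var_\phi(H).
 \label{eq:productvariance}
\end{align}
Let $\mathbf n_i$ be the Bloch vectors of $\phi$, completed to right-handed
orthonormal frames $(\mathbf u_i,\mathbf v_i,\mathbf n_i)$. Let
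$\mathbf b_i$ be the one-body field at $i$ plus $\sum_jJ_{ij}\mathbf n_j$. The
vector $(H-\langle H\rangle_\phi)|\phi\rangle$ splits into orthogonal
components with one or two flipped spins. This gives
\begin{align}
 \Var_\phi(H)=\sum_i|\mathbf b_i\times\mathbf n_i|^2
 +\sum_{\{i,j\}}\big|(\mathbf u_i+i\mathbf v_i)^{\mathsf T}J_{ij}
 (\mathbf u_j+i\mathbf v_j)\big|^2 .
 \label{eq:flips}
\end{align}
Let $J^\perp$ be the $2\times2$ block of $J_{ij}$ between the two transverse
planes. The pair term equals $\norm{J^\perp}_{\rm F}^2-2\det J^\perp$. We have
$\det J^\perp=\mathbf n_i^{\mathsf T}\operatorname{cof}(J_{ij})\mathbf n_j$,
which has mean zero because $\E|\phi\rangle\langle\phi|=\id/d$. Some unit
vector $\mathbf e\perp\mathbf n_j$ satisfies
$J_{ij}\mathbf e\perp\mathbf n_i$, so
$\norm{J^\perp}_{\rm F}\ge|J_{ij}\mathbf e|\ge s(J_{ij})$. Summing over pairs
and using Eq.~\eqref{eq:productvariance} proves (b).

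\emph{Part (c).} Part (a) gives $w_{\mathsf S}\ge8+2$. Standard snapshots have
$\Gamma=(10n-8)\id+4\sum_{i=1}^{n-2}\sigma^z_i\sigma^z_{i+2}$~\cite{zambrano},
so $w_{\mathsf S}\le14$.

For this chain, the pair term in Eq.~\eqref{eq:flips} is
$[1-(n_i^z)^2][1-(n_{i+1}^z)^2]$. It vanishes only if one of the two Bloch
vectors is $\pm\hat z$, and the site term of that qubit then equals one. For
each interior bond, the sum of its pair term and its two site terms is thus a
strictly positive continuous function of four unit vectors. By compactness it
has a positive minimum $c$. Each site term is used by at most two bonds, so
$\Var_\phi(H)\ge c(n-3)/2$ for every pure product state.
Equation~\eqref{eq:productvariance} gives $w_{\mathsf L}\ge c/2$.
\done

\end{document}
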